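# The cost of an unknown shift: deterministic matrix-vector complexity of symmetric definite generalised eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the smallest eigenvalue $\lambda_1$ of a symmetric definite problem $Ax=\lambda Mx$ from a good starting vector, using matrix-vector products in exact arithmetic. Suppose that $\lambda_1$ is simple and that, after preconditioning, $M$ is well conditioned and the nonzero eigenvalues of $A-\lambda_1M$ lie in a compact set $E\subset[1/\kappa,1]$. If $\lambda_1$ were known, a Krylov method would reach accuracy $\varepsilon$ in a number of steps $k(\varepsilon)$ determined by $E$. For every such $E$ we find the worst-case cost of the best deterministic algorithm when $\lambda_1$ is unknown, up to factors depending only on $\kappa$ and the starting accuracy. This cost can be of order $k(\varepsilon)^2$. In particular, if $E$ has $m$ points then the linear system is solved exactly in $m$ steps, whereas the eigenproblem at high accuracy needs order $m^2$ products. Tuned inexact Rayleigh quotient iteration and simplified Jacobi-Davidson attain the optimal order after one initial Rayleigh-Ritz projection. They attain it without this projection if $k(\varepsilon)$ grows at least like $\log\log(1/\varepsilon)$.

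**Key words.** Generalised eigenproblem, Rayleigh quotient iteration, Jacobi-Davidson method, tuned preconditioner, lower bounds.

**AMS subject classifications.** 65F10, 65F15, 68Q17.

## 1. Introduction

This paper is concerned with the number of matrix-vector products needed to compute one eigenvalue $\lambda_1$ of a large problem $Ax=\lambda Mx$. Inexact Rayleigh quotient iteration (RQI) and the Jacobi-Davidson (JD) method reduce this task to a sequence of shifted linear systems, each solved by a preconditioned Krylov method. If $\lambda_1$ were known, the single system

$$(A-\lambda_1M)x=0\tag{1.1}$$

would give the eigenvector. When $M=I$ and there is no preconditioner, not knowing $\lambda_1$ costs nothing, because Krylov subspaces are shift invariant. In general this invariance is lost, and we ask what the unknown shift then costs.

Freitag, Spence and Vainikko [6] analysed the inner GMRES iterations of inexact RQI for generalised eigenproblems. They showed that tuning, a rank-one change of the preconditioner studied in [5], removes the growth of their bound on the inner iterations for a fixed tolerance. They also related tuned RQI to the simplified form of the JD method of [16]. Further analysis of the inner solves appears in [4, 18]. These results bound the cost of an outer step of particular methods. They do not say whether a sequence of solves is necessary at all.

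Knyazev [9, 10] described preconditioned eigensolvers by polynomials in two noncommuting variables and proposed preconditioned conjugate gradients applied to (1.1) as the ideal benchmark. Local and asymptotic results supporting the near optimality of practical methods can be found in [8, 13, 17, 21]. Lower bounds for arbitrary algorithms are classical for linear systems [12], and are now available for randomised algorithms too [1, 2, 3]. Linear systems can also be reduced to generalised eigenproblems [7]. As far as we know, no earlier lower bound shows that an eigensolver must lose more than a constant factor against the benchmark (1.1).

We prove three things for the symmetric definite problems of Definition 2.1. First, we determine the deterministic worst-case cost for every compact inclusion set $E\subset[1/\kappa,1]$, with constants independent of $E$, of the target accuracy and of the dimension. Second, we deduce that the benchmark cannot be matched: the cost can be of the order of its square. Third, we show that tuned RQI and simplified JD are optimal up to a constant factor, unless the benchmark converges so fast that its iteration count grows more slowly than $\log\log(1/\varepsilon)$. In that case one initial projection restores optimality. The upper bounds use familiar ideas, and the main contribution is the lower bound.

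Section 2 fixes the model and states the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives consequences and examples.

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive constants that depend only on the parameters $\kappa$ and $\delta$ below, and $\asymp$ denotes equality up to such constants.

## 2. Preliminaries

A positive definite preconditioner $P=LL^T$ is absorbed by replacing $A$ and $M$ with $L^{-1}AL^{-T}$ and $L^{-1}ML^{-T}$. We assume that this has been done. A *product* returns both $Av$ and $Mv$ for one vector $v$.

**Definition 2.1.** Let $\kappa\ge2$, let $E\subset[1/\kappa,1]$ be nonempty and compact, and let $0<\delta<1$. The class $\mathcal C(E,\delta)$ consists of all triples $(A,M,x^{(0)})$, of any dimension $n$, such that:

1. $A$ and $M$ are real symmetric and $I\preceq M\preceq7I$.
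2. For some $\lambda_1\in[1,2]$, the matrix $B=A-\lambda_1M$ has a simple zero eigenvalue with unit eigenvector $x_1$, and its other eigenvalues lie in $E$.
3. $\|x^{(0)}\|=1$ and $\sin\angle(x^{(0)},x_1)\le\delta$.

Thus $\lambda_1$ is the smallest eigenvalue of the pencil, and all the others are at least $\lambda_1+1/(7\kappa)$.

An *algorithm* is given $n,E,\delta,\varepsilon$ and $x^{(0)}$. Each vector that it submits, and its final output, is an arbitrary deterministic function of these data and the earlier answers. It need not stay in a Krylov subspace, and all work other than products is free. Let $\operatorname{comp}(\varepsilon)$ be the least positive integer $N$ such that some algorithm with at most $N$ products finds $\lambda_1$ to within $\varepsilon$ on all of $\mathcal C(E,\delta)$.

Let $\mathcal P_k$ be the set of polynomials of degree at most $k$ with $p(0)=1$, and put

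$$\omega_k=\min_{p\in\mathcal P_k}\max_{z\in E}|p(z)|,\qquad k(\varepsilon)=\min\{k:\omega_k\le\varepsilon\}.$$

If $\lambda_1$ is known, then $k(\varepsilon)$ products give a vector $p(B)x^{(0)}$ for which the tangent of the error angle is reduced by the factor $\varepsilon$. This is the benchmark. Since $\omega_{k+l}\le\omega_k\omega_l$ and $\omega_k\le(1-1/\kappa)^k$, we have

$$k(\varepsilon^\nu)\le\nu\,k(\varepsilon)\quad(\nu=1,2,\dots),\qquad k(\varepsilon)\le\lceil\kappa\log(1/\varepsilon)\rceil.\tag{2.1}$$

For $0<\varepsilon\le1/2$ set $k_j=k(2^{-2^j})$, $J=\lceil\log_2\log_2(1/\varepsilon)\rceil$ and

$$\Phi(\varepsilon)=\min_{0\le i\le J}\Big(k_i^2+\sum_{j=i+1}^Jk_j\Big).\tag{2.2}$$

By (2.1), $k_j\le k_{j+1}\le2k_j$, $k_j\le C2^j$ and $k(\varepsilon)\le k_J\le2k(\varepsilon)$.

**Theorem 2.2 (Main result).** *For every $\kappa\ge2$ there is $\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ there are $c,C>0$, depending only on $\kappa$ and $\delta$, such that*

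$$c\,\Phi(\varepsilon)\le\operatorname{comp}(\varepsilon)\le C\,\Phi(\varepsilon)$$

*for every nonempty compact $E\subset[1/\kappa,1]$ and every $0<\varepsilon\le1/2$.*

The lower bound also holds for any nonsymmetric class containing $\mathcal C(E,\delta)$, even if products with transposes are allowed. Up to one product it holds for computing the eigenvector too, since a Rayleigh quotient then gives the eigenvalue.

## 3. Upper bounds for tuned RQI and simplified JD

The constants in this section depend only on $\kappa$. For a unit vector $x$ write

$$\varphi=\sin\angle(x,x_1),\qquad\rho=\frac{x^TAx}{x^TMx},\qquad r=(A-\rho M)x.$$

We have $\rho-\lambda_1=x^TBx/x^TMx$ and $r=Bx-(\rho-\lambda_1)Mx$. Hence

$$\frac{\varphi^2}{7\kappa}\le\rho-\lambda_1\le\varphi^2,\qquad\text{and, for small }\varphi,\qquad\frac{\varphi}{2\kappa}\le\|r\|\le2\varphi.\tag{3.1}$$

### 3.1. The cost of the inner solves

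We consider the following two methods, with the projectors and the tuning of [6, Section 5]. In both, GMRES starts from zero and the new iterate is normalised.

*Tuned RQI.* Put $\mathbb P=I+(M-I)xx^T$, so that $\mathbb Px=Mx$. Apply GMRES to $(A-\rho M)\mathbb P^{-1}\tilde y=Mx$ until the residual norm is at most $1/2$. The new iterate is $\mathbb P^{-1}\tilde y$.

*Simplified JD.* Put $\Pi_1=I-Mxx^T/(x^TMx)$ and $\Pi_2=I-xx^T$. Apply GMRES to $\Pi_1(A-\rho M)\Pi_2s=-r$, $s\perp x$, until the residual norm is at most $\|r\|^2$. The new iterate is $x+s$.

Neither method uses $E$.

**Lemma 3.1 (One outer step).** *There is $\delta_1=\delta_1(\kappa)>0$ such that, if $0<\varphi\le\delta_1$, one step of either method uses at most $Ck(\varphi)$ products and gives a new error at most $C\varphi^2\le\varphi^{3/2}$.*

*Proof.* Choose signs so that $\|x-x_1\|\le2\varphi$. For RQI let $T=(A-\rho M)\mathbb P^{-1}$. The Sherman-Morrison formula gives $\|T-T_*\|\le C\varphi$, where

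$$T_*=BQ_*,\qquad Q_*=I-\frac{Mx_1x_1^T}{x_1^TMx_1}.$$

The matrix $T_*$ vanishes on $Mx_1$ and equals $B$ on $x_1^\perp$. Its resolvent is therefore bounded by $C$ on the circle $|z|=1/(2\kappa)$. Hence $T$ has exactly one eigenvalue $\mu_1$ inside this circle, and the complementary spectral projector $Q$ satisfies $\|Q-Q_*\|\le C\varphi$. By (3.1), $|\mu_1|\ge\sigma_{\min}(T)\ge c\varphi^2$.

Let $0<\gamma\le1/2$ and $k=k(\varphi^\gamma)$, and let $p(z)=\prod_{i=1}^k(1-t_iz)$ attain $\omega_k$. We may assume $t_i\in[1,\kappa]$, because moving $t_i$ to the nearest point of this interval does not increase $|1/z-t_i|$ on $E$. Then

$$\|p(T)Q\|\le C\omega_k+C^{k+1}\varphi.$$

By (2.1) we can fix $\gamma=\gamma(\kappa)$ so that $C^k\le C\varphi^{-1/2}$. For small $\delta_1$ this gives $\|p(T)Q\|\le\varphi^{\gamma/2}$.

As in [6, Theorem 2.2], we remove $\mu_1$ by a linear factor. With $\nu=\lceil6/\gamma\rceil$, the polynomial $(1-z/\mu_1)p(z)^\nu$ gives a residual of norm at most $C\varphi^{-2}\varphi^3\le1/2$. So GMRES stops within $\nu k(\varphi)+1$ steps.

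The new iterate is $(A-\rho M)^{-1}(Mx-d)$ with $\|d\|\le1/2$, and $|x_1^T(Mx-d)|\ge1/4$. In its eigenvector expansion the $x_1$ term has norm at least $c\varphi^{-2}$, and the remainder has norm at most $C$. The new error is thus at most $C\varphi^2$.

For JD let $T=\Pi_1(A-\rho M)\Pi_2$. This matrix commutes with $\Pi_2$ and satisfies $\|T-B\|\le C\varphi$. The same argument gives $\|p(T)^\nu r\|\le\varphi^3\|r\|\le\|r\|^2$. Write a multiple of $x_1$ as $x+s_*$ with $s_*\perp x$. Then

$$Ts_*+r=(\lambda_1-\rho)\Pi_1Ms_*,$$

which has norm at most $C\varphi^3$. Since $T$ is bounded below by $c$ on $x^\perp$, we get $\|s-s_*\|\le C\varphi^2$. $\square$

**Proposition 3.2 (Total cost).** *Let $\delta_1$ be small enough and $0\le i\le J$. If the initial error is at most $\min\{\delta_1,2^{-2^i}\}$, then either method finds $\lambda_1$ to within $\varepsilon$ using at most $1+C\sum_{j=i+1}^Jk_j$ products.*

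*Proof.* Stop when $\|r\|\le2\varepsilon$. By (3.1) we then have $\rho-\lambda_1\le4\kappa\delta_1\varepsilon\le\varepsilon$, and a step is taken only if $\varphi>\varepsilon$. For each $j$ at most two iterates satisfy $2^{-2^j}<\varphi\le2^{-2^{j-1}}$. A step from such an iterate costs at most $Ck_j$. $\square$

### 3.2. An initial projection

The Krylov subspaces for all shifts fit into one space of quadratic dimension. Spaces of this kind are used in parametric model reduction [20]. Write

$$(A-\sigma M)^jx^{(0)}=\sum_{l=0}^j(-\sigma)^ls_{j,l},\qquad s_{j+1,l}=As_{j,l}+Ms_{j,l-1},$$

where vectors with $l<0$ or $l>j$ are zero. The Rayleigh-Ritz projection onto $\operatorname{span}\{s_{j,l}:l\le j\le k\}$ costs $(k+1)(k+2)/2$ products. This space contains $p(B)x^{(0)}$ for every $p\in\mathcal P_k$. By (3.1), the lowest Ritz vector has error at most $C\delta\omega_k$.

Take $k=k_i$ and choose $\delta_0$ so that $C\delta_0\le\delta_1$. Continuing with Proposition 3.2 and minimising over $i$ proves the upper bound in Theorem 2.2.

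## 4. The lower bound

We construct an adversary that answers products in rounds and moves the eigenvalue after each round. To locate $\lambda_1$, an algorithm must build a long and accurate Krylov sequence for $A-\lambda_1M$. Lemma 4.1 shows that a few new products can create such sequences near only a few shifts, which the adversary avoids. Lemmas 4.2 to 4.4 show that, without such a sequence, the eigenvalue can be moved while all earlier answers and the spectrum of $A-\lambda_1M$ stay fixed.

Fix $N\ge1$ and put $D=50N$. The letter $K$ denotes a quantity of the form $2^{CN}$, which may change from line to line. All shifts lie in $[1,2]$.

### 4.1. Formal vectors

Let $z_1,z_2,\dots$ be Leja points of $E$ (see [14]). That is, with $\pi_i(z)=\prod_{l\le i}(z-z_l)$, the point $z_{i+1}\in E$ satisfies

$$|\pi_i(z_{i+1})|=a_i:=\max_E|\pi_i|.$$

If $E$ is finite, then eventually $a_i=0$ and the choice is arbitrary. Since $\pi_i/\pi_i(0)\in\mathcal P_i$, we have $a_i\ge\kappa^{-i}\omega_i$, and so

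$$a_{i_1}\cdots a_{i_h}\ge\kappa^{-k}\omega_k\qquad\text{if }i_1+\dots+i_h\le k.\tag{4.1}$$

If $f=\sum c_i\pi_i$, evaluation at $z_{i+1}$ gives $a_i|c_i|\le|f(z_{i+1})|+\sum_{l<i}a_l|c_l|$. By induction,

$$a_i|c_i|\le2^i\max_{l\le i+1}|f(z_l)|.\tag{4.2}$$

Let $\mathcal F$ be the real vector space whose basis consists of the words in two noncommuting letters $\mathsf A,\mathsf M$, each followed by one of the generators $g_0,\dots,g_{3N}$. Let $\mathcal F_d$ be the span of the words with at most $d$ letters. Let $|w|$ be the largest modulus of a coefficient of $w$. The letters act on $\mathcal F$ by left multiplication, and we put $\mathsf B_\lambda=\mathsf A-\lambda\mathsf M$. We omit $\lambda$ when it is fixed.

Define operators $X,Y$ that delete the first letter by

$$X(g+\mathsf Af+\mathsf Mu)=f,\qquad Y(g+\mathsf Af+\mathsf Mu)=u\qquad(g\in\mathcal F_0).$$

With $Y_\lambda=Y+\lambda X$ we have

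$$X\mathsf B_\lambda=I,\qquad Y_\lambda\mathsf B_\sigma=(\lambda-\sigma)I,\qquad Y_\lambda\mathsf M=I.\tag{4.3}$$

For $z\in[0,1]$ let $R_z=(I-zX)^{-1}=\sum_iz^iX^i$, which is a finite sum on each vector. A product of at most $D$ such operators has norm at most $4^D$ on $\mathcal F_D$, and so does its inverse. By (4.3), each $w$ has a unique decomposition

$$w=g+(\mathsf B_\lambda-z)f+\mathsf Mu,\qquad g\in\mathcal F_0,\quad f=XR_zw,\quad u=Y_\lambda R_zw.\tag{4.4}$$

Also, since $X^i\mathsf B^\ell=\mathsf B^{\ell-i}$ for $i\le\ell$,

$$R_{y_1}\cdots R_{y_\ell}(\mathsf B-y_1)\cdots(\mathsf B-y_\ell)=\mathsf B^\ell.\tag{4.5}$$

Iterate (4.4) with $z=z_1,z_2,\dots$, returning to $z_1$ after each $\mathsf M$. This expands $w$ uniquely in the *Newton words*

$$\pi_{i_1}(\mathsf B_\lambda)\,\mathsf M\,\pi_{i_2}(\mathsf B_\lambda)\,\mathsf M\cdots\mathsf M\,\pi_{i_h}(\mathsf B_\lambda)\,g_s.$$

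We count each linear factor $\mathsf B_\lambda-z_l$ as one letter. Multiplying a Newton word by $\mathsf A$ gives three Newton words, with coefficients $1$, $z_{i_1+1}$ and $\lambda$. Hence on $\mathcal F_D$ the change of basis and its inverse have norm at most $K$.

Give the displayed word the *weight* $a_{i_1}\cdots a_{i_h}$. Define the seminorm $[w]_\lambda$ as the largest product of the modulus of a Newton coefficient of $w$ and the corresponding weight.

Call a subspace $\mathcal W$ *closed* if it is invariant under $X$ and $Y$. For such a subspace, let $\mathcal W^{(h)}$ be the set of vectors that every product of $h$ factors from $\{X,Y\}$ maps into $\mathcal W$. These spaces are closed and increase with $h$. The letters map $\mathcal W^{(h)}$ into $\mathcal W^{(h+1)}$, and $X,Y$ map $\mathcal W^{(h+1)}$ into $\mathcal W^{(h)}$.

### 4.2. Approximate Krylov sequences

For a nonzero closed subspace $\mathcal W\subset\mathcal F_N$ put

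$$\chi_\ell(\mathcal W,\lambda)=\inf\{|w-\mathsf B_\lambda^\ell f|:\ w\in\mathcal W,\ |w|=1,\ f\in\mathcal F\}.$$

This number is small when $\mathcal W$ nearly contains a Krylov sequence of length $\ell$ for the shift $\lambda$. It is at most $1$ and is nondecreasing in $\ell$. By homogeneity we may restrict $f$ to $\mathcal F_{N-\ell}$, and $\chi_\ell=1$ for $\ell>N$.

**Lemma 4.1 (Few favourable shifts).** *Let $\mathcal W'\subset\mathcal W\subset\mathcal F_N$ be closed, and let $\ell,t,r$ be positive integers with $\dim\mathcal W-\dim\mathcal W'<tr$. Suppose that $\chi_\ell(\mathcal W',\cdot)\ge\beta$ on an interval $\mathcal I$, and let $0<\eta\le1$. Then*

$$\chi_{\ell+t+r}(\mathcal W,\lambda)\ge K^{-1}\eta^{r-1}\beta$$

*for all $\lambda\in\mathcal I$ outside at most $r-1$ intervals of length $2\eta$.*

*Proof.* Put $p=\ell+t+r$. We may assume $p\le N$. Let $\theta\le1/2$, and suppose that the subset of $\mathcal I$ on which $\chi_p(\mathcal W,\cdot)<\theta$ cannot be covered in this way. It then contains points $\sigma_1,\dots,\sigma_r$ with mutual distances greater than $\eta$. Choose

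$$w_s=\mathsf B_{\sigma_s}^pf_s+e_s\in\mathcal W,\qquad|w_s|=1,\quad|e_s|<\theta,\quad f_s\in\mathcal F_{N-p}.$$

Then $|f_s|\ge K^{-1}$.

The $tr$ vectors $X^iw_s$ with $0\le i<t$ are dependent modulo $\mathcal W'$. So $\sum_sq_s(X)w_s\in\mathcal W'$ for some polynomials $q_s$ of degree less than $t$. After scaling and renumbering, their largest coefficient has modulus $1$ and belongs to $q_1$.

Apply $Y_{\sigma_2}\cdots Y_{\sigma_r}$ to this sum. By (4.3) it annihilates the main terms with $s\ge2$. We obtain

$$w'=\prod_{s=2}^r(\sigma_s-\sigma_1)\;\mathsf B_{\sigma_1}^\ell\,q(\mathsf B_{\sigma_1})f_1+e\in\mathcal W',\qquad|e|\le K\theta,$$

where $q(z)=z^{t+1}q_1(1/z)$.

Written in the letters $\mathsf B_{\sigma_1}$ and $\mathsf M$, the space $\mathcal F$ is a direct sum of copies of the polynomial ring in $\mathsf B_{\sigma_1}$. If $H$ denotes the largest modulus of a coefficient, then polynomials $u,v$ with $\deg uv\le N$ satisfy $H(uv)\ge2^{-N}(N+1)^{-1}H(u)H(v)$; see [11]. So the main term of $w'$ has norm at least $K^{-1}\eta^{r-1}$. The hypothesis on $\mathcal W'$ now gives

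$$K\theta\ge\beta|w'|\ge\beta(K^{-1}\eta^{r-1}-K\theta).$$

This is impossible for $\theta=K^{-1}\eta^{r-1}\beta$ with a sufficiently large $K$. $\square$

**Lemma 4.2 (Lower bound for the seminorm).** *Let $\mathcal W\subset\mathcal F_N$ be closed, $N+h\le D$ and $\ell\le D$. Suppose that $\chi_\ell(\mathcal W,\lambda)\ge\beta$ and that $[w]_\lambda\ge d|w|$ on $\mathcal W$, where $d\le1$. Then*

$$[w]_\lambda\ge K^{-1}\omega_{h+\ell}\,\beta\,d\,|w|\qquad\text{for all }w\in\mathcal W^{(h)}.$$

*Proof.* Let $|w|=1$ and choose a Newton word whose coefficient in $w$ has modulus at least $K^{-1}$. If it has fewer than $h$ letters, the claim follows from (4.1).

Otherwise let $\alpha=\alpha_0\pi_i(\mathsf B)$ be the product of its first $h$ letters, where $\alpha_0$ is empty or ends in $\mathsf M$. Let $\alpha v$ be the sum of all terms of $w$ that begin with $\alpha$. Then $|v|\ge K^{-1}$, and $h$ applications of (4.4) show that $v\in\mathcal W$. A further $\ell$ applications give

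$$v=\sum_{s=0}^{\ell-1}q_s(\mathsf B)(\gamma_s+\mathsf Mu_s)+q_\ell(\mathsf B)f,\qquad q_s=\pi_{i+s}/\pi_i,\quad\gamma_s\in\mathcal F_0,\quad u_s\in\mathcal W.$$

Let $R=R_{z_{i+1}}\cdots R_{z_{i+\ell}}$. Then $Rv\in\mathcal W$ and $|Rv|\ge K^{-1}$. By (4.5),

$$K^{-1}\beta\le|Rv-\mathsf B^\ell f|\le K\max_s\max\{|\gamma_s|,|u_s|\}.$$

Hence $\max\{|\gamma_s|,[u_s]_\lambda\}\ge K^{-1}\beta d$ for some $s$. The terms $\alpha_0\pi_{i+s}(\mathsf B)(\gamma_s+\mathsf Mu_s)$ are part of the Newton expansion of $w$. By (4.1), their common prefix contributes a weight of at least $K^{-1}\omega_{h+\ell}$. $\square$

### 4.3. The test pencils

Given matrices $A,M$ and vectors $b_s$, let $\operatorname{ev}(w)$ be the vector obtained by substituting them for $\mathsf A,\mathsf M$ and $g_s$. The next construction is a finite version of the Fock space model of free probability [19].

**Lemma 4.3.** *There are symmetric matrices $B_0,M$ and linearly independent vectors $b_0,\dots,b_{3N}$ with the following property. Let $U$ be orthogonal with $\|U-I\|\le K^{-1}$, let $\lambda\in[1,2]$, and put $A=UB_0U^T+\lambda M$. Then $(A,M,b_0/\|b_0\|)\in\mathcal C(E,\delta)$ with $\lambda_1=\lambda$, and*

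$$K^{-1}[w]_\lambda\le\|\operatorname{ev}(w)\|\le K|w|\qquad(w\in\mathcal F_D).\tag{4.6}$$

*Proof.* Within this proof we add one more generator $g_*$. Let $\mu$ be the measure obtained by placing mass $2^{-l}$ at $z_l$ for $1\le l\le D+1$. Let $\mathcal H$ be the direct sum, over all generators, of copies of $\bigoplus_{h=1}^{D+1}L^2(\mu^h)$. Let $c_s$ be the constant function $1$ at level $h=1$ in the copy belonging to $g_s$.

On $\mathcal H$, let $\tilde B$ be multiplication by the first variable. Define

$$(\Gamma f)(y_1,\dots,y_{h+1})=f(y_2,\dots,y_{h+1}),$$

with $\Gamma=0$ on the top level. Then $\|\Gamma\|\le1$. The transpose $\Gamma^T$ integrates out the first variable and vanishes on level $1$. Put $\tilde M=4I+\Gamma+\Gamma^T$. On $\mathbb R\oplus\mathcal H$, with $x_*=(1,0)$, set

$$B_0=\begin{bmatrix}0&0\\0&\tilde B\end{bmatrix},\quad M=\begin{bmatrix}4&c_*^T\\c_*&\tilde M\end{bmatrix},\quad b_0=x_*+\tfrac\delta2c_0,\quad b_s=\tfrac\delta2c_s\quad(1\le s\le3N).$$

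Membership in the class and the upper bound in (4.6) follow directly.

Let $\widetilde{\operatorname{ev}}$ substitute $\tilde B,\tilde M,c_s$ for $\mathsf B,\mathsf M,g_s$. We first show that

$$\|\widetilde{\operatorname{ev}}(w)\|\ge K^{-1}[w]_\lambda\qquad(w\in\mathcal F_D).\tag{4.7}$$

For each generator define $\xi(i)=\pi_i(\mathsf B)g_s$ and

$$\xi(i_1,\dots,i_h)=\pi_{i_1}(\mathsf B)\Big((\mathsf M-4)\,\xi(i_2,\dots,i_h)-\Big(\int\pi_{i_2}\,d\mu\Big)\xi(i_3,\dots,i_h)\Big),$$

where the last term is absent if $h=2$. By induction, $\widetilde{\operatorname{ev}}\,\xi(i_1,\dots,i_h)$ is the function $\pi_{i_1}(y_1)\cdots\pi_{i_h}(y_h)$. Each $\xi$ is a Newton word plus shorter words, so those with at most $D$ letters form a basis of $\mathcal F_D$.

Moreover, $\xi$ is a sum of at most $6^h$ terms $f_1(\mathsf B)\mathsf M\cdots\mathsf Mf_q(\mathsf B)g_s$ with $\prod_l\max_E|f_l|\le a_{i_1}\cdots a_{i_h}$. By (4.2), $[\xi]_\lambda\le Ka_{i_1}\cdots a_{i_h}$.

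Now write $w=\sum t_\xi\xi$ and apply (4.2) in each variable to each component of $\widetilde{\operatorname{ev}}(w)$. Every grid point involved has mass at least $2^{-D-1}$. Hence $a_{i_1}\cdots a_{i_h}|t_\xi|\le K\|\widetilde{\operatorname{ev}}(w)\|$. Summing over the at most $K$ basis elements proves (4.7).

Next let $B=UB_0U^T$, $x_1=Ux_*$ and $G_i=\pi_i(B)(I-x_1x_1^T)$. Define $\operatorname{ev}_U$ on Newton words by substituting $G_i$ for $\pi_i(\mathsf B)$, $M$ for $\mathsf M$, $b_s$ for $g_s$, and $Mx_1$ for $g_*$. For $U=I$ this is $\widetilde{\operatorname{ev}}$, apart from the factors $\delta/2$ on the generators.

We have $\|G_i\|\le a_i$, and $G_i$ differs from its value at $U=I$ by at most $2a_i\|U-I\|$. Therefore

$$\|\operatorname{ev}_U(w)-\operatorname{ev}_I(w)\|\le K\|U-I\|\,[w]_\lambda.$$

So (4.7) holds for $\operatorname{ev}_U$ whenever $\|U-I\|\le K^{-1}$ with $K$ large enough.

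Finally, suppose that $w$ does not involve $g_*$. Substitute $\pi_i(B)=G_i+\pi_i(0)x_1x_1^T$ in each Newton word, working from the left. This gives

$$\operatorname{ev}(w)=\operatorname{ev}_U(w+w_*)+\tau x_1,$$

where $\tau$ is a scalar and $w_*\in\mathcal F_D$ involves only $g_*$. The two terms are orthogonal, and $[w+w_*]_\lambda\ge[w]_\lambda$. This proves (4.6). $\square$

### 4.4. Moving the eigenvalue

The next lemma reproduces a perturbation on a subspace by an orthogonal similarity. It needs no gaps between the eigenvalues of $B$. We write $[B,H]=BH-HB$, and $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$.

**Lemma 4.4.** *Let $B$ be symmetric with spectrum in $[0,1]$, let $\mathcal V$ be a subspace, let $p\ge1$ be an integer, and put $\mathcal U=\mathcal V+B^p\mathcal V$. Suppose that $0<\sigma\le1$ and*

$$\operatorname{dist}(B^pv,\mathcal V)\ge\sigma\|v\|\quad(v\in\mathcal V),\qquad\|(B-zI)u\|\ge\sigma\|u\|\quad(u\in\mathcal U,\ 0\le z\le1).$$

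*Put $s=\sigma^2/(4p)$. If $\Delta$ is symmetric and $\|\Delta P_{\mathcal V}\|_F\le cs^2$, then there is an orthogonal $U$ with*

$$UBU^T=B+\Delta\ \text{ on }\mathcal V,\qquad\|U-I\|\le C\|\Delta P_{\mathcal V}\|_F/s.$$

*Proof.* Let $\mathcal S$ be the space of symmetric matrices $H$ with $H\mathcal V^\perp\subset\mathcal V$. Take $H\in\mathcal S$ and put $\theta=\|[B,H]\|_F$.

If $y\perp\mathcal U$, then $y$ and $B^py$ are orthogonal to $\mathcal V$, so $Hy$ and $HB^py$ lie in $\mathcal V$. The first hypothesis gives $\sigma\|Hy\|\le\|[B^p,H]y\|$. Summing over an orthonormal basis of $\mathcal U^\perp$ and using symmetry, we get

$$\|(I-P_{\mathcal U})H\|_F\le p\theta/\sigma.$$

Thus $H_0=P_{\mathcal U}H$ satisfies $\|[B,H_0]\|_F\le\theta+2p\theta/\sigma$. If $By=zy$, then $[B,H_0]y=(B-zI)H_0y$. The second hypothesis, summed over an eigenbasis, gives $\|[B,H_0]\|_F\ge\sigma\|H_0\|_F$. Together these bounds yield

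$$\|[B,H]\|_F\ge s\|H\|_F\qquad(H\in\mathcal S).\tag{4.8}$$

Let $\Pi$ be the Frobenius-orthogonal projector from the symmetric matrices onto $\mathcal S$. Its kernel consists of the symmetric matrices that vanish on $\mathcal V$. The map $\mathcal LZ=\Pi[Z,B]$ from skew-symmetric matrices to $\mathcal S$ has adjoint $H\mapsto-[B,H]$. By (4.8) it has a right inverse $\mathcal L^+$ of norm at most $1/s$.

Write $e^ZBe^{-Z}=B+[Z,B]+G(Z)$. On a Frobenius ball of radius $\tau\le1$ about zero, $G$ has Lipschitz constant at most $C\tau$. Therefore

$$Z\mapsto\mathcal L^+\Pi(\Delta-G(Z))$$

is a contraction of the ball of radius $2\|\Pi\Delta\|_F/s$ into itself, provided $c$ is small. Here $\|\Pi\Delta\|_F\le\sqrt2\|\Delta P_{\mathcal V}\|_F$. Take $U=e^Z$, where $Z$ is the fixed point. $\square$

### 4.5. The adversary

We can now show that each round multiplies the number of known digits by at most a constant.

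**Proposition 4.5.** *There is a power of two $\Lambda\ge4$, depending only on $\kappa$ and $\delta$, with the following property. Let $\ell_1\le\dots\le\ell_S$ be integers with $\ell_j\ge j$ and sum $N$. Let $L_0\ge N$ and $L_j=\Lambda^jL_0$, and suppose that*

$$\omega_{50\ell_j}\ge2^{-L_{j-1}}\qquad(1\le j\le S).\tag{4.9}$$

*Then every algorithm with at most $N$ products has error at least $2^{-L_S-1}$ on some problem in $\mathcal C(E,\delta)$.*

*Proof.* We may assume that exactly $N$ products are used, and we divide them into rounds of lengths $\ell_1,\dots,\ell_S$. All constants below are independent of $\Lambda$, which is chosen last. Note that $K\le2^{CL_0}$.

*Answering a product.* We use the standard device of an adaptively chosen rotation [12]. The adversary holds a pencil from Lemma 4.3 and a closed space $\mathcal W$, initially $\mathcal F_0$. It also holds a linear isometry $\Psi$ from the span of $x^{(0)}$ and all queries and answers into $\operatorname{ev}(\mathcal W)$, with $\Psi x^{(0)}=b_0/\|b_0\|$.

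Given a query $v$, it extends $\Psi$ to $v$ with values in $\operatorname{ev}(\mathcal W)$. This is possible because the domain has dimension at most $3N$ and $\dim\operatorname{ev}(\mathcal W)\ge3N+1$. It picks $w\in\mathcal W$ with $\operatorname{ev}(w)=\Psi v$ and adds $\mathsf Aw$ and $\mathsf Mw$ to $\mathcal W$, which remains closed. It then extends $\Psi$ so that the range contains $A\Psi v$ and $M\Psi v$, and returns their preimages.

Extending $\Psi$ to an orthogonal matrix shows that the answers come from the problem $(\Psi^TA\Psi,\Psi^TM\Psi,x^{(0)})$ in the class. The adversary may replace $A$ by any other matrix from Lemma 4.3 that agrees with it on $\operatorname{ev}(\mathcal W)$. This changes neither the earlier answers nor the map $\operatorname{ev}$ on $\mathcal W$.

*The induction.* Let $\mathcal W_j$ be the space after round $j$. We construct nested closed intervals $\mathcal I_j$ with midpoints $\lambda^{(j)}$, and orthogonal matrices $U_j$, starting from $\mathcal I_0=[1,2]$ and $U_0=I$. Round $j+1$ is answered with

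$$A_j=U_jB_0U_j^T+\lambda^{(j)}M.$$

For $j\ge1$, the interval $\mathcal I_j$ will have length $\eta_j=2^{-2L_j}$, and we shall have $\|U_j-U_{j-1}\|\le2^{-L_j/2}$. For large $\Lambda$, Lemma 4.3 then applies to every $U_j$. We shall also ensure that

$$\inf_{\mathcal I_j}\chi_{\ell+t+r}(\mathcal W_j,\cdot)\ge K^{-1}\eta_j^{r-1}\inf_{\mathcal I_i}\chi_\ell(\mathcal W_i,\cdot)\tag{4.10}$$

whenever $i<j$ and $tr>\dim\mathcal W_j-\dim\mathcal W_i$.

*Step 1: a consequence of (4.10).* We claim that, if (4.10) holds up to the index $j\ge1$, then

$$\chi_{23\ell_j}(\mathcal W_j,\lambda)\ge2^{-CL_j}\qquad(\lambda\in\mathcal I_j).\tag{4.11}$$

Put $j_a=\max\{j+1-2^a,0\}$. For each $a\ge0$ with $2^a\le j$, apply (4.10) to the pair $j_{a+1}<j_a$. The dimensions differ by at most $2^{a+1}\ell_j$, so with $s_a=(2^a\ell_j)^{1/2}$ we may take

$$r_a=\min\{4^a,\lceil s_a\rceil\},\qquad t_a=\lfloor2^{a+1}\ell_j/r_a\rfloor+1.$$

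Then $t_a+r_a\le2^{1-a}\ell_j+5s_a$. Since $j\le\ell_j$,

$$1+\sum_a(t_a+r_a)\le1+4\ell_j+\frac{5\sqrt{j\ell_j}}{1-2^{-1/2}}\le23\ell_j.$$

The chain of inequalities ends at $\chi_1(\mathcal W_0,\cdot)=1$. Since $L_{j_a}\le2^{1-2^a}L_j$, the total loss in the exponent is at most

$$\sum_a(C+2\cdot4^a)L_{j_a}\le CL_j.$$

This proves (4.11).

*Step 2: the next round.* Suppose that the construction is complete up to the index $j-1$. Answer round $j$ and write $\ell=\ell_j$. Then $\mathcal W_j\subset\mathcal W_{j-1}^{(\ell)}$. On $\mathcal I_{j-1}$ we have

$$\chi_{23\ell}(\mathcal W_{j-1},\cdot)\ge\beta:=2^{-CL_{j-1}},$$

by Step 1, or trivially if $j=1$.

Apply Lemma 4.2 with $h=25\ell+1$ and sequence length $23\ell$, and use (4.9). A bound $[w]_\lambda\ge d_{j-1}|w|$ on $\mathcal W_{j-1}$ then gives the same bound on $\mathcal W_{j-1}^{(25\ell+1)}\supset\mathcal W_j$ with the constant $d_j=2^{-CL_{j-1}}d_{j-1}$. Since $d_0=1$ and $\sum_{i<j}L_i\le2L_{j-1}$, induction yields

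$$[w]_\lambda\ge2^{-CL_{j-1}}|w|\qquad(w\in\mathcal W_{j-1}^{(25\ell+1)},\ \lambda\in\mathcal I_{j-1}).\tag{4.12}$$

*Step 3: freedom in the eigenvalue.* Take $\lambda=\lambda^{(j-1)}$, $B=A_{j-1}-\lambda M$, $\mathcal V=\operatorname{ev}(\mathcal W_j)$ and $p=24\ell$. For $w,w'\in\mathcal W_j$ put $\theta=|\mathsf B^pw-w'|$. Applying $X^\ell$ gives $|\mathsf B^{23\ell}w-X^\ell w'|\le\theta$, with $X^\ell w'\in\mathcal W_{j-1}$. Also $|\mathsf B^{23\ell}w|\ge|w|$ by (4.3). Hence

$$\theta\ge\beta|X^\ell w'|\ge\beta(|w|-\theta),\qquad\text{so that}\qquad|\mathsf B^pw-w'|\ge\beta|w|/2.$$

By (4.4) we also have $|(\mathsf B-z)u|\ge K^{-1}|u|$ for $u\in\mathcal W_j+\mathsf B^p\mathcal W_j$ and $z\in[0,1]$.

The vectors $\mathsf B^pw-w'$ and $(\mathsf B-z)u$ lie in $\mathcal W_{j-1}^{(25\ell+1)}$. By (4.6) and (4.12), both hypotheses of Lemma 4.4 therefore hold with $\sigma=2^{-CL_{j-1}}$.

Let $|\lambda'-\lambda|\le2^{-L_j}$, so that $\lambda'\in\mathcal I_{j-1}$, and put $\Delta=(\lambda-\lambda')M$. Then $\|\Delta P_{\mathcal V}\|_F\le7\sqrt{5N+1}\,2^{-L_j}$. For large $\Lambda$, Lemma 4.4 gives an orthogonal $U$ with

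$$\|U-I\|\le2^{-L_j/2},\qquad UBU^T+\lambda'M=A_{j-1}\ \text{ on }\mathcal V.$$

So every such $\lambda'$ is the smallest eigenvalue of a problem in the class that is consistent with all answers so far.

*Step 4: the new interval.* Apply Lemma 4.1 with $\eta=\eta_j$ to every choice of $i,\ell,t,r$ in (4.10). Only choices with $\ell+t+r\le N$ matter. This excludes at most $N^5$ intervals of length $2\eta_j$. Since $L_j\ge4N$, we have $2\cdot2^{-L_j}>(3N^5+1)\eta_j$. Hence the range of $\lambda'$ in Step 3 contains a closed interval $\mathcal I_j$ of length $\eta_j$ that misses all the excluded intervals. Apply Step 3 with $\lambda'$ equal to its midpoint and set $U_j=UU_{j-1}$. This completes the induction.

After round $S$, Step 3 gives two problems with identical answers whose eigenvalues differ by $2^{-L_S}$. The algorithm errs by at least half of this on one of them. $\square$

*Proof of the lower bound in Theorem 2.2.* Let $n_0=\operatorname{comp}(\varepsilon)$ and write $\Lambda=2^q$. If $J\le2q$, then $\Phi(\varepsilon)\le C$ and there is nothing to prove. Otherwise let $i_*\ge0$ be the largest integer with $q(i_*+2)\le J-1$, so that $\varepsilon<2^{-\Lambda^{i_*+2}}$. Put

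$$m_i=k_{qi},\qquad t_i=\lfloor(m_i-1)/50\rfloor.$$

Then $\omega_{50t_i}>2^{-\Lambda^i}$ and $m_i\le50(t_i+1)$. Since $k_{j+1}\le2k_j$,

$$\Phi(\varepsilon)\le C\Big(m_i^2+\sum_{s=i+1}^{i_*}m_s\Big)\qquad(0\le i\le i_*).\tag{4.13}$$

Let $u_0$ be the largest integer in $[0,i_*]$ with $\Lambda^{u_0}\le2n_0$. Let $u$ be the smallest integer in $[u_0,i_*]$ such that $t_i\ge i-u$ for all $u<i\le i_*$. It exists because $u=i_*$ qualifies. We claim that

$$\sum_{i=u+1}^{i_*}t_i<n_0.\tag{4.14}$$

Suppose not. Put $\ell_j=\min\{t_{u+j},n_0\}$, and let $S$ be the first index with $N=\ell_1+\dots+\ell_S\ge n_0$. Then $S\le n_0$, so $\ell_j\ge j$, and $N\le2n_0\le L_0:=\Lambda^{u+1}$. Condition (4.9) holds and $L_S\le\Lambda^{i_*+1}$. Proposition 4.5 gives an error greater than $\varepsilon$, a contradiction.

Since $t_i\ge1$ for $i>u$, (4.14) gives $\sum_{i=u+1}^{i_*}m_i\le100n_0$. There are two cases.

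If $u=u_0$, then $\sum_{i\le u}m_i\le C\Lambda^u\le Cn_0$. So (4.13) with $i=0$ gives $\Phi(\varepsilon)\le Cn_0$.

If $u>u_0$, then by minimality $t_i\le i-u$ for some $i\in[u,i_*]$. By (4.14) and the definition of $u$, $(i-u)^2/2\le n_0$. Hence $m_i^2\le Cn_0$, and (4.13) with this $i$ again gives $\Phi(\varepsilon)\le Cn_0$. $\square$

## 5. Consequences and examples

We keep the assumptions of Theorem 2.2. The first corollary compares the eigenproblem with the benchmark.

**Corollary 5.1.** *For every $E$,*

$$c\,k(\varepsilon)\le\operatorname{comp}(\varepsilon)\le C\,k(\varepsilon)\min\{k(\varepsilon),J+1\}.$$

*If $E$ has exactly $m$ points, then $k(\varepsilon)=m$ and $\operatorname{comp}(\varepsilon)\asymp m^2$ for all $\varepsilon$ below a threshold depending on $E$.*

*Proof.* Every expression in (2.2) is at least $k_J$, and the choices $i=J$ and $i=0$ give the upper bound. For $m$ points we have $\omega_{m-1}>\omega_m=0$. So $k_j=m$ for all large $j$, and $\Phi(\varepsilon)=m^2$ for large $J$. $\square$

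**Corollary 5.2 (Optimality of RQI and JD).** *Suppose that $k_j\ge\alpha(j+1)$ for $0\le j\le J$, where $0<\alpha\le1$. Then tuned RQI and simplified JD, started from $x^{(0)}$, use at most $C\alpha^{-1}\operatorname{comp}(\varepsilon)$ products on every problem in $\mathcal C(E,\delta)$.*

*Proof.* For each $i$ we have $\sum_{j\le i}k_j\le(i+1)k_i\le k_i^2/\alpha$. Hence $\sum_{j=0}^Jk_j\le\Phi(\varepsilon)/\alpha$. Now apply Proposition 3.2 and Theorem 2.2. $\square$

**Example 5.3.** Let $E$ consist of $m\ge2$ equally spaced points from $1/2$ to $1$. Lagrange interpolation at these points, evaluated at zero, gives

$$1\le\omega_{m-1}\frac{(4(m-1))^{m-1}}{(m-1)!},\qquad\text{so}\qquad\omega_{m-1}>2^{-4m}.$$

Thus $k_j=m$ when $2^j\ge4m$, and the earlier $k_j$ sum to at most $Cm$. For $\varepsilon\le2^{-4m}$ we obtain

$$\operatorname{comp}(\varepsilon)\asymp m\,\min\Big\{m,\ \log_2\frac{\log_2(1/\varepsilon)}{m}\Big\}.$$

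The optimal cost therefore grows as if one new linear solve were needed for each doubling of the number of digits, until it reaches order $m^2$.

**Example 5.4.** Let $E=\{\tfrac12\}\cup\{\tfrac12+2^{-2^i}:i\ge0\}$. The polynomial with roots at $1/2$ and at the points with $i<j$ shows that $k_j\le j+1$. The points with $i\le k$ are at least $2^{-2^k}$ apart, so Lagrange interpolation gives

$$\omega_k\ge2^{-k2^k}/(k+1)>2^{-4^k}.$$

Hence $k_j\ge(j+1)/2$. As $\varepsilon\to0$,

$$k(\varepsilon)\asymp\log\log(1/\varepsilon),\qquad\operatorname{comp}(\varepsilon)\asymp\big(\log\log(1/\varepsilon)\big)^2.$$

For this fixed set the quadratic gap persists at all high accuracies. By Corollary 5.2, tuned RQI and simplified JD attain the optimal order.

## 6. Conclusions and further thoughts

We have determined the deterministic worst-case cost of computing the smallest eigenvalue on $\mathcal C(E,\delta)$ for every $E$. The unknown shift can square the cost of the ideal linear solve. Under the condition of Corollary 5.2, no rearrangement of the inner and outer iterations improves on tuned RQI by more than a constant factor in the worst case. This includes the subspace accelerated methods mentioned at the end of [6].

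The result has limits. It assumes exact arithmetic and unrestricted dimension, and in our examples the gap appears only at very high accuracy. The constants depend on $\kappa$ and $\delta$, and we have not tried to make them sharp. We have not proved the lower bound for randomised algorithms, for which the methods of [1, 15] may be useful, or a matching upper bound for nonsymmetric pencils.
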